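\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bac}{B_{\alpha,C}}
\newcommand{\ximin}{\xi_{\min}}
\newcommand{\bmin}{|\cB|_{\min}}
\newcommand{\gclip}{\bar g^{\mathrm{clip}}_{\cB_t}}

\title{Averaging Out the Noise: A Short Proof of the Success Bound\\
for Collective Action Under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users who coordinate the data they give to a platform can steer the model it
trains, but the noise of private training interferes with their efforts.
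Solanki, Bhange, A\"ivodji and Creager quantified this interference with a
high-probability lower bound on a collective's success under Differentially
Private Stochastic Gradient Descent (DP-SGD). We give a short, self-contained
proof of their bound, with no loss in its constants. The triangle inequality
reduces the training run to one weighted average of Gaussian norms, and by
convexity this average obeys the same Chernoff bound as a single norm. We need
no imported concentration inequality and no independence between steps. Like the
original proof, ours has the collective play its strategy at every iterate. An
example shows that being able to play it only on the segment from the initial
model to the target is not enough.
\end{abstract}

\section{Introduction}

A firm that learns from its users' data gives those users some power over the
result. \emph{Algorithmic Collective Action}, formalized by Hardt et
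al.~\cite{hardt}, studies how much a coordinated group can achieve with this
power. Against gradient descent, a group that can redirect the average gradient
draws the model to a target of its choice at a geometric rate.

Firms that promise differential privacy clip their gradients and add noise.
The main theorem of Solanki et al.~\cite[Theorem~3.1]{solanki} says that the
geometric guarantee survives, up to an additive penalty proportional to the noise
scale. Their proof, the only one we know of, unrolls a vector recursion inside a
norm, merges the noise of all steps into one Gaussian vector, and applies a lemma
derived from the chi-squared inequality of Laurent and Massart~\cite{lm}. The
merging is the delicate part, because each contraction factor depends on the
noise that came before it.

We observe that the noise vectors need not be merged at all. Only their lengths
matter, and the noise-accumulation factor in the theorem is exactly the
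normalization that turns these lengths into an \emph{average}. Jensen's
inequality then makes $T$ steps as easy as one.

This paper makes two contributions:
\begin{itemize}
\item We prove the bound from the triangle, Jensen and Markov inequalities and
one Gaussian integral. The entire proof is in Appendices~\ref{ap:lemma}
and~\ref{ap:theorem}.
\item We make precise what the theorem must assume. Its wording
in~\cite{solanki} mentions only a line segment, whereas its proof applies the
strategy at every iterate. We use the latter hypothesis, and show that the bound
is false under the former alone.
\end{itemize}

\section{Background}

We recall the model, largely in the notation of~\cite{solanki}. All norms are
Euclidean.

\subsection{Collective Action}

A collective makes up a fraction $\alpha\in(0,1]$ of a population with data
distribution $\cP_0$. If it reports data from $\cP'$, the firm sees
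$\alpha\cP'+(1-\alpha)\cP_0$. The firm trains with loss $\ell$ and learning rate
$\eta>0$, starting from a fixed $\theta_0\in\mathbb R^d$. The collective has a
target $\theta^*\in\mathbb R^d$, and its \emph{success} after $T$ steps is
$S_T=-\norm{\theta_T-\theta^*}$. Write
$g_{\cP}(\theta)=\E_{z\sim\cP}\nabla\ell(\theta;z)$.

\begin{definition}[Gradient redirection, from~\cite{hardt}]\label{def:redirect}
A distribution $\cP'$ is \emph{gradient-redirecting} at $\theta$ if
\[
\alpha\, g_{\cP'}(\theta)+(1-\alpha)\,g_{\cP_0}(\theta)
=\alpha\,\xi\,(\theta-\theta^*)
\qquad\text{for some }\xi\in\bigl(0,\tfrac1{\alpha\eta}\bigr).
\]
\end{definition}

\subsection{Privacy-preserving Training}

At step $t$, DP-SGD~\cite{abadi} takes a nonempty batch $\cB_t$ and rescales each
per-example gradient, where necessary, to have norm at most $C>0$. Let
$\gclip(\theta_t)$ be the mean of these clipped gradients. For a noise multiplier
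$\sigma\ge0$, the update is
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\eta\,\gclip(\theta_t)-\frac{\eta\sigma C}{|\cB_t|}\,Z_t,
\end{equation}
where $Z_t\sim\mathcal N(0,I_d)$ is drawn afresh at each step.

\section{Collective Action under Differential Privacy}

\subsection{Problem Setup}

The collective may adapt its data to the current model. Under DP-SGD,
\emph{playing the gradient-redirecting strategy at step $t$} means that
Definition~\ref{def:redirect} is met by the clipped batch gradient:
\begin{equation}\label{eq:redirect}
\gclip(\theta_t)=\alpha\,\xi_t\,(\theta_t-\theta^*),
\qquad 0<\xi_t<\tfrac1{\alpha\eta}.
\end{equation}
This is the identity that~\cite[Appendix~A.2]{solanki} substitutes into every
update, with $\xi_t$ written $\xi^c(\theta_t)$. The rates $\xi_t$ and the batch
sizes may be random and may depend on the whole history. Let
$\bmin=\min_{t<T}|\cB_t|$ be the smallest batch size observed. For a confidence
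parameter $\delta\in(0,1)$, set
\[
\Delta_{d,\delta}=\sqrt d+\sqrt{2\log(1/\delta)},
\qquad
p_{d,\delta}=\bigl(\Delta_{d,\delta}/\sqrt d\bigr)^{d}\,
e^{-(\Delta_{d,\delta}^2-d)/2}.
\]
Lemma~\ref{lem:average} shows that $p_{d,\delta}<\delta$.

\subsection{Theoretical Results}

\begin{theorem}[The success bound of Solanki et al.~\cite{solanki}]\label{thm:main}
Fix $T\ge1$ and $\delta\in(0,1)$, and suppose the collective plays the
gradient-redirecting strategy at steps $0,\dots,T-1$. Then there is a constant
$\bac\in(0,1/\eta)$ such that, with probability greater than $1-\delta$,
\begin{equation}\label{eq:main}
S_T\ge-(1-\eta\bac)^T\norm{\theta_0-\theta^*}
-\frac{\sigma C}{\bmin}\,\Gamma_T\,\Delta_{d,\delta},
\qquad
\Gamma_T=\frac{1-(1-\eta\bac)^T}{\bac}.
\end{equation}
One may take $\bac=\alpha\ximin$ for any constant $\ximin>0$ satisfying
\begin{equation}\label{eq:rate}
\Pr\Bigl[\min_{t<T}\xi_t<\ximin\Bigr]<\delta-p_{d,\delta}.
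\end{equation}
\end{theorem}

The proof is in Appendix~\ref{ap:theorem}, and Appendix~\ref{ap:noprivacy}
recovers the non-private bound. The expressions for $\Gamma_T$ and
$\Delta_{d,\delta}$ are those of~\cite[Appendix~A.2]{solanki}.\footnote{The
discussion after the theorem in~\cite{solanki} once prints $\Gamma_T$ with an
extra factor $\eta$. This is a misprint: for $T=1$ and $\theta_0=\theta^*$ it
would assert $\norm{Z_0}\le\eta\Delta_{d,\delta}$ with high probability, however
small $\eta$ is.}

\paragraph{The Rate $\bac$.}
The proof in~\cite{solanki} also takes $\bac=\alpha\ximin$, and treats $\ximin$
as a lower bound on every $\xi_t$. Under that assumption the probability
in~\eqref{eq:rate} is zero, so Theorem~\ref{thm:main} gives the same bound with
the same constant. Condition~\eqref{eq:rate} asks for less, and the difference
matters. Clipping forces $\alpha\xi_1\norm{\theta_1-\theta^*}\le C$, while
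$\theta_1$ is unbounded when $\sigma>0$. Thus, with noise and $T\ge2$, no positive
constant bounds the rates from below with probability one. In contrast,
\eqref{eq:rate} can always be met.

\paragraph{The Segment Hypothesis.}
The statement in~\cite{solanki} inherits from~\cite{hardt} the assumption that
the strategy is available on the segment $[\theta_0,\theta^*]$. Noise moves the
model off this segment, so ``the success of the strategy'' has to refer to a run
in which the strategy continues to be played. The next proposition shows that
neither this reading nor the dependence of $\bac$ on $(T,\delta)$ is an artifact
of our proof. It concerns the range $0<\bac<1/\eta$ that
Definition~\ref{def:redirect} allows, and is not used in proving
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:limits}
\textup{(a)} There is a smooth loss for which the strategy is available at every
point of $[\theta_0,\theta^*]$, but no choice of data by the collective and no
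$\bac$ make~\eqref{eq:main} hold with probability greater than $1-\delta$ at
$T=2$, $\delta=e^{-2}$.

\textup{(b)} If $\sigma>0$ and the batch size is constant, then for any loss and
any strategy, no single $\bac$ makes~\eqref{eq:main} hold with probability
greater than $1-\delta$ for all $T$ and $\delta$.
\end{proposition}

The examples are given in Appendix~\ref{ap:limits}.

\section{Discussion}

\subsection{Where the Simplification Comes From}

For $T=1$, $\sigma>0$ and $\theta_0=\theta^*$, the theorem says that
$\norm{Z_0}\le\Delta_{d,\delta}$ with probability greater than $1-\delta$. Every
proof must therefore establish or import this tail bound. In~\cite{solanki} it is
derived from a cited inequality and followed by a separate chain of vector
manipulations. Our argument is the textbook proof of this special case, with the
triangle inequality before it and Jensen's inequality inside it.

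Passing to lengths first also removes two steps of~\cite{solanki} that are not
justified as written. The first replaces $\xi_t$ by $\ximin$ inside a norm that
still contains the noise, although $\norm{ax-z}$ need not increase with
$a\in(0,1)$ (take $z=x\neq0$). The second factors a single Gaussian vector out of
the sum over steps, although each step draws its own.

\subsection{What the Proof Uses}

The proof uses only the marginal law of each $Z_t$, so the bound also holds for
noise that is correlated across steps. It uses~\eqref{eq:redirect} only to see
that the noiseless part of a step multiplies the distance to $\theta^*$ by at most
$1-\eta\bac$. Any other strategy with that effect has the same guarantee.

\section{Related Works}

\subsection{Collective Action}

The strategy and the noiseless contraction argument are due to Hardt et
al.~\cite{hardt}. The private model and the bound~\eqref{eq:main} are due to
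Solanki et al.~\cite{solanki}, the work closest to ours. Subsequent papers treat
other settings, including multiple collectives~\cite{battiloro} and action at
test time~\cite{bhange}.

\subsection{Concentration Inequalities}

Our tools are classical. Applying Markov's inequality to the exponential of a sum
of squared Gaussians is the standard Chernoff method; see, for
example,~\cite{lm,dg}. Using Jensen's inequality to pass an exponential moment
bound to an average of dependent variables goes back to
Hoeffding~\cite[Section~5]{hoeffding}, and is closely related to the averaging of
e-values~\cite{vw}. Our contribution is to notice that these tools suffice here.

\subsection{Noisy Contractions}

Concentration for noisy iterations has been proved using rotation-invariant
moment generating functions~\cite{at,ljc}, Moreau envelopes~\cite{cmz}, and
auxiliary iterates with martingale inequalities~\cite{chandak}. These methods
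exploit cancellation between the noise of different steps, and can give sharper
estimates as a result. The bound~\eqref{eq:main} claims no such cancellation, so
it needs none of these constructions.

\section{Conclusion}

The privacy penalty in the success bound comes from a weighted average of Gaussian
norms, and such an average is as easy to control as one norm. This gives a proof
of a few lines that accommodates adaptive strategies and random batch sizes. A
natural next question is when a collective can actually
realize~\eqref{eq:redirect}, exactly or approximately, through the data it
submits.

\appendix

\section{Proofs}

\subsection{Tail Bound on an Average of Gaussian Norms}\label{ap:lemma}

\begin{lemma}\label{lem:average}
Let $W=\sum_{t<T}w_t\norm{Z_t}$, where each $Z_t\sim\mathcal N(0,I_d)$ and the
$w_t\ge0$ are constants with sum $1$. Then
$\Pr[W>\Delta_{d,\delta}]\le p_{d,\delta}<\delta$.
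\end{lemma}

\begin{proof}
Write $\Delta=\Delta_{d,\delta}$ and $\lambda=(1-d/\Delta^2)/2\in(0,\frac12)$.
The function $u\mapsto e^{\lambda u^2}$ is increasing and convex on $[0,\infty)$.
Markov's inequality, Jensen's inequality and the Gaussian integral give, in turn,
\[
\Pr[W>\Delta]
\le e^{-\lambda\Delta^2}\,\E e^{\lambda W^2}
\le e^{-\lambda\Delta^2}\sum_{t<T}w_t\,\E e^{\lambda\norm{Z_t}^2}
= e^{-\lambda\Delta^2}(1-2\lambda)^{-d/2}
= p_{d,\delta}.
\]
Since $\log u<u-1$ for $u>1$,
\[
\log p_{d,\delta}
< d\Bigl(\frac{\Delta}{\sqrt d}-1\Bigr)-\frac{\Delta^2-d}{2}
=-\frac{(\Delta-\sqrt d)^2}{2}=\log\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:theorem}

\begin{proof}
As $\min_{t<T}\xi_t$ is a positive random variable, every small enough $\ximin>0$
satisfies~\eqref{eq:rate}. Fix any $\ximin$ that does, and put
$\bac=\alpha\ximin$ and $\rho=1-\eta\bac$.

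Consider the event that $\xi_t\ge\ximin$ for all $t<T$. On this event
$0<1-\eta\alpha\xi_t\le\rho$ (in particular $\bac<1/\eta$), so
\eqref{eq:update}, \eqref{eq:redirect} and the triangle inequality give
\[
\norm{\theta_{t+1}-\theta^*}
\le\rho\,\norm{\theta_t-\theta^*}+\frac{\eta\sigma C}{\bmin}\norm{Z_t}.
\]
Iterating,
\begin{equation}\label{eq:pathwise}
\norm{\theta_T-\theta^*}
\le\rho^T\norm{\theta_0-\theta^*}+\frac{\sigma C}{\bmin}\,\Gamma_T\,W,
\qquad
W=\sum_{t<T}\frac{\eta\rho^{T-1-t}}{\Gamma_T}\norm{Z_t}.
\end{equation}
The weights in $W$ are constants with sum $1$, because
$\Gamma_T=\eta\sum_{k<T}\rho^k$. Hence~\eqref{eq:main} can fail only if some
$\xi_t<\ximin$ or if $W>\Delta_{d,\delta}$. By~\eqref{eq:rate} and
Lemma~\ref{lem:average}, this has probability less than
$(\delta-p_{d,\delta})+p_{d,\delta}=\delta$.
\end{proof}

\subsection{Theorem~\ref{thm:main} Without Privacy}\label{ap:noprivacy}

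If $\sigma=0$, each $\theta_{t+1}$ is a convex combination of $\theta_t$ and
$\theta^*$. The iterates then stay on $[\theta_0,\theta^*]$, so the strategy is
needed only there. If $\ximin>0$ bounds the rate from below on this segment,
\eqref{eq:pathwise} gives
$S_T\ge-(1-\eta\alpha\ximin)^T\norm{\theta_0-\theta^*}$ for every $T$. With
unclipped population gradients in place of $\gclip$, this is the bound of Hardt
et al.~\cite[Theorem~10]{hardt}.

\section{Additional Results}\label{ap:limits}

\begin{proof}[Proof of Proposition~\ref{prop:limits}(a)]
Take $d=1$, $\eta=\sigma=C=1$, batches of size $10$, $\theta^*=0$ and
$\theta_0=0.01$. Give every data point the same smooth loss $\ell$, with
\[
\ell'(\theta)=\theta/2\quad\text{on }[0,0.01],
\qquad
\ell'(\theta)=-\operatorname{sign}\theta\quad\text{for }|\theta|\ge0.02.
\]
On the segment, both Definition~\ref{def:redirect} and~\eqref{eq:redirect} hold
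with rate $1/(2\alpha)$. For $T=2$ and $\delta=e^{-2}$ we have
$\Delta_{1,\delta}=3$ and $\Gamma_2\le2$, so~\eqref{eq:main} implies
$|\theta_2|\le0.61$.

The density of $\theta_1=0.005-Z_0/10$ is below $4$, so
$\Pr[|\theta_1|<0.02]\le0.16$. Chebyshev's inequality gives
$\Pr[|Z_1|>3]\le1/9$. Outside these two events,
\[
|\theta_2|=|\theta_1+\operatorname{sign}\theta_1-Z_1/10|>0.7.
\]
Thus~\eqref{eq:main} holds with probability less than $0.28$, which is below
$1-e^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}(b)]
Let $b$ be the batch size, and let $q\in(0,1)$ be the probability that the first
coordinate of $-\eta\sigma CZ_t/b$ is at least $\eta C+1$. With probability $q^T$
this happens at all $T$ steps. Since $\norm{\gclip(\theta_t)}\le C$, the first
coordinate of the model then grows by at least $1$ per step, so
$\norm{\theta_T-\theta^*}\ge T-\norm{\theta_0-\theta^*}$.

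Now fix $\bac$ and take $\delta=q^T/2$. Then $\Gamma_T\le1/\bac$ and
$\Delta_{d,\delta}=O(\sqrt T)$, so~\eqref{eq:main} asserts that
$\norm{\theta_T-\theta^*}=O(\sqrt T)$. For large $T$ it therefore fails with
probability at least $q^T>\delta$.
\end{proof}

\end{document}
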